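\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cs}{c_{\mathrm s}}
\newcommand{\ct}{c_{\mathrm t}}
\newcommand{\Es}{E_{\mathrm s}}
\newcommand{\Et}{E_{\mathrm t}}
\newcommand{\tht}{\theta_{\mathrm t}}
\newcommand{\thr}{\theta_{\mathrm r}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Two-Threshold Optimality for the Energy-Age Tradeoff in Status Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that pays energy both for sensing and for transmitting must decide in each slot whether to sleep, resend its stored packet, or send a new one. For a channel with independent and identically distributed errors and instantaneous, error-free feedback, Gong, Zhu, Chen and Ma proved that a policy with two thresholds minimizes the weighted sum of average Age-of-Information (AoI) and average energy. Their proof, like a later one by Banerjee and Ulukus, passes through the structure of a discounted cost problem. This paper gives a short, direct proof of the same theorem. We write down a potential function and compute the slack of each action in the average cost optimality inequality. Every slack is a sum of nonnegative terms, and under the two-threshold policy the slack is zero after a bounded number of slots. A telescoping sum then gives optimality among all causal policies, from every initial state. No discounting, value iteration, stationary distribution or existence theorem for optimal policies is used. The proof also gives both thresholds and the minimum cost in terms of the roots of two piecewise linear scalar equations.
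\end{abstract}

\begin{IEEEkeywords}
Age-of-information, energy-age tradeoff, threshold policy, potential function, Markov decision process
\end{IEEEkeywords}

\section{Introduction}
A remote monitor is useful only while its data are recent. The usual measure of this is the \emph{age-of-information} (AoI) \cite{kaul}, which records how long ago the newest delivered packet was generated. A battery-powered sensor pays twice to keep the AoI low, once to generate a packet and again for each attempt to deliver it. After a channel error, resending the old packet saves the sensing energy but delivers staler data. Sleeping saves both costs and lets the AoI grow.

Gong, Zhu, Chen and Ma \cite{gong} solved this tradeoff for a slotted channel with independent and identically distributed (i.i.d.) errors and perfect ACK/NACK feedback. Their main theorem says that two numbers describe an optimal policy. A threshold on the AoI at the receiver (AoIR) decides whether to transmit, and a threshold on the AoI at the transmitter (AoIT) decides whether to sense first. Neither threshold depends on the other age. In this paper, we prove this theorem by one explicit calculation, in which the two ages separate.

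\subsection{Related Work}
When sensing is free and each attempt has the same error probability, one threshold suffices \cite{ceran}. With sensing energy but no sleep mode, truncated retransmission was analyzed in \cite{gong18}. We know of two proofs for the full model. The original one \cite[Theorem~2]{gong} uses eight lemmas and three propositions. It determines the discounted optimal policy on the whole two-dimensional state space by several inductions, passes to the average cost by Sennott's theorem \cite{sennott}, and then removes the extra thresholds by showing that they concern only transient states. Banerjee and Ulukus \cite{banerjee} obtained the two-threshold structure again while studying separate sampling and transmission constraints. They also work through the discounted value function, in three lemmas and five theorems \cite[Lemmas~2--4, Theorems~3--7]{banerjee}.

Several ingredients of our proof come from earlier work. Certifying an average cost by a potential function and a telescoping sum is classical \cite[Ch.~V]{rossdp}. At positive integers, the function $\Phi$ used below is the Whittle index for AoI over an unreliable channel, due to Kadota \emph{et al.} \cite{kadota}; see also \cite{tripathi}. A waiting threshold equal to the optimal cost minus a mean delay appears in \cite{arafa}, and in \cite[Theorem~2]{li} for a continuous-time model with exponential service, in which a packet in service cannot be paused and transmission time is not charged. Finally, above the AoIR threshold, the discounted value function is known to split into a function of the AoIR plus a function of the AoIT; see \cite[Lemma~6]{gong} and \cite[Theorem~5]{banerjee}.

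\subsection{Main Results}
The new step is to use such a split form below the AoIR threshold as well. The resulting function need not solve Bellman's equation there. However, it satisfies the corresponding inequality, and this is enough. The contributions are as follows.
\begin{itemize}
\item We prove the two-threshold theorem of \cite{gong} for every error probability in $(0,1)$, all nonnegative energies, every positive weight and every initial state. Competing policies may be randomized and history-dependent, and may use all four actions. The proof consists of Lemmas \ref{lem:root}--\ref{lem:tight} and Theorem \ref{thm:main}, and it uses no cited result.
\item The same proof identifies the solution. Two scalar equations define numbers $\sigma$ and $\rho$. The thresholds are $\max\{1,\lceil\rho-\sigma\rceil\}$ and $\max\{1,\lceil\rho\rceil\}$, and the minimum cost is $\rho$ plus an explicit constant.
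\item As a supplement, we recover the closed-form expressions in \cite[Theorems~1 and~3]{gong}, using the same identities and the renewal-reward theorem.
\end{itemize}
The results on the discounted problem in \cite{gong,banerjee} are not needed, and we do not reprove them.

Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:potential} constructs the potential function, and Sec.~\ref{sec:threshold} deduces the theorem. Sec.~\ref{sec:find} treats the closed forms, Sec.~\ref{sec:numerical} works out three examples, and Sec.~\ref{sec:conclusion} concludes.

\section{System Model and Problem Formulation} \label{sec:model}
The model is that of \cite{gong}. In slot $k=0,1,\ldots$, the sensor chooses an action $u_k=(s_k,t_k)\in\{0,1\}^2$. If $s_k=1$, it replaces its stored packet by a new one, using energy $\Es\ge0$. If $t_k=1$, it then transmits the stored packet, using energy $\Et\ge0$. A transmission fails with probability $p\in(0,1)$, independently of the past, and the sensor learns the outcome before the next slot. We write $q=1-p$ and $y^+=\max\{y,0\}$.

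\subsection{Evolution of AoI}
The state $x_k=(i_k,j_k)$ consists of the AoIT and the AoIR at the start of slot $k$, that is, the ages of the newest packets held by the sensor and by the monitor. It lies in $\mathcal A=\{(i,j)\in\mathbb Z^2:1\le i\le j\}$. If action $u=(s,t)$ is taken in state $x=(i,j)$, the stored packet has age $m=(1-s)i$ after the sensing decision, and the next state is
\begin{align}
x'=\begin{cases}(m+1,m+1),&\text{with probability } qt,\\ (m+1,j+1),&\text{with probability } 1-qt.\end{cases} \label{eq:dyn}
\end{align}

\subsection{Energy-Age Tradeoff Problem}
Given a weight $\omega>0$, put $\cs=\omega\Es$ and $\ct=\omega\Et$. The cost of a slot is $g(x,u)=j+s\cs+t\ct$. A policy $\pi$ chooses each action from the observed history, possibly at random. Its expected cost over $K$ slots from the initial state $x_0$ is
\begin{align}
C_K^{\pi}=\E\left[\sum_{k=0}^{K-1}g(x_k,u_k)\right].
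\end{align}
The problem is to minimize $\lim_{K\to\infty}C_K^{\pi}/K$. Our lower bound will hold for the limit inferior, so it also covers policies for which this limit does not exist.

As in \cite{gong}, $\bar E$ denotes the long-run average expected energy per slot, and $\bar\Delta$ denotes the long-run average of $\E[j_k]+\frac12$, where $\frac12$ accounts for aging within a slot. The objective is therefore $\bar\Delta+\omega\bar E-\frac12$.

\begin{definition}
For integers $1\le\tht\le\thr$, the \emph{two-threshold policy} is the stationary policy
\begin{align}
\mu(i,j)=\begin{cases}
(0,0)\ \text{(sleep)},&j<\thr,\\
(0,1)\ \text{(retransmit)},&j\ge\thr,\ i<\tht,\\
(1,1)\ \text{(sense and transmit)},&j\ge\thr,\ i\ge\tht.
\end{cases} \label{eq:mu}
\end{align}
\end{definition}

\section{Associated Potential Function} \label{sec:potential}
For real $y$, define
\begin{align}
\Phi(y)=y+q\sum_{n\ge1}(y-n)^+.
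\end{align}
This function is continuous and strictly increasing. It satisfies $\Phi(y)\ge y$, with equality for $y\le 1$, and
\begin{align}
\Phi(y+1)-\Phi(y)=1+qy^+. \label{eq:diff}
\end{align}

\begin{lemma} \label{lem:root}
There are unique real numbers $\rho\ge\sigma\ge0$ such that
\begin{align}
\Phi(\sigma)=\ct,\qquad \sum_{n\ge0}p^n\big(\Phi(\rho-n)-\ct\big)^+=\cs. \label{eq:root}
\end{align}
\end{lemma}
\begin{proof}
Since $\Phi$ maps $[0,\infty)$ bijectively onto itself, the first equation determines $\sigma$. Consider the sum as a function of $\rho\in[\sigma,\infty)$. It is locally a finite sum, hence continuous, and it vanishes at $\sigma$. Each term is nondecreasing, and the term $n=0$ increases strictly to infinity. So the sum takes the value $\cs$ exactly once.
\end{proof}

With this $\rho$, define for integers $i\ge0$
\begin{align}
\lambda=\rho+\frac1q,\qquad \phi(i)=\Phi(\rho-i),\qquad v(i)=\sum_{n\ge0}p^n\big(\phi(i+n)-\ct\big)^+. \label{eq:defs}
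\end{align}
The sequence $\phi$ is decreasing, so $v$ is nonnegative and nonincreasing. By \eqref{eq:root} and \eqref{eq:defs},
\begin{align}
\phi(0)\ge\ct,\qquad v(0)=\cs,\qquad v(i)-pv(i+1)=\big(\phi(i)-\ct\big)^+. \label{eq:v}
\end{align}
The \emph{potential function} on $\mathcal A$ is
\begin{align}
h(i,j)=f(j)-V(i,j),\quad\text{where}\quad f(j)=-\frac{\phi(j-1)}{q},\quad V(i,j)=\begin{cases}v(i),&i<j,\\0,&i=j.\end{cases} \label{eq:h}
\end{align}

To interpret these definitions, regard $\phi(i)-\ct$ as the profit from one attempt to send an undelivered packet of age $i$. Then $v(i)$ is the expected profit from sending that packet in consecutive slots, until it is delivered or stops being profitable. A delivered packet, for which $i=j$, is worth nothing. Equation \eqref{eq:root} chooses $\rho$ so that a new packet is worth exactly its sensing cost.

Define the \emph{slack} of action $u$ in state $x$ by
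\begin{align}
\delta(x,u)=g(x,u)+\E[h(x')\mid x,u]-h(x)-\lambda. \label{eq:slackdef}
\end{align}

\begin{lemma} \label{lem:slack}
For every $x=(i,j)\in\mathcal A$,
\begin{align}
\delta(x,u)=\begin{cases}
(j-\rho)^+ +\big[V(i,j)-V(i+1,j+1)\big],&u=(0,0),\\
(j-\rho)^+ +\big[v(0)-v(1)\big]+V(i,j),&u=(1,0),\\
(j-\rho)^+ +\ct,&u=(0,1),\ i=j,\\
\phi(j)^+ +\big(\ct-\phi(i)\big)^+,&u=(0,1),\ i<j,\\
\phi(j)^+ +V(i,j),&u=(1,1).
\end{cases} \label{eq:slack}
\end{align}
In particular, $\delta(x,u)\ge0$ for every state and action.
\end{lemma}
\begin{proof}
See Appendix \ref{app:slack}.
\end{proof}

\section{Threshold Optimal Policy} \label{sec:threshold}
The thresholds can be read from \eqref{eq:slack}. The first term of each line calls for transmitting when $j\ge\rho$, and the last two lines call for sensing when $\phi(i)\le\ct$. Accordingly, let $\mu^*$ be the policy \eqref{eq:mu} with
\begin{align}
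\tht=\max\{1,\lceil\rho-\sigma\rceil\},\qquad \thr=\max\{1,\lceil\rho\rceil\}. \label{eq:thresholds}
\end{align}
Then $\tht\le\thr$, and for integers $i,j\ge1$,
\begin{align}
i\ge\tht\iff\phi(i)\le\ct,\qquad\quad j\ge\thr\iff j\ge\rho\iff\phi(j)\le0. \label{eq:equiv}
\end{align}

\begin{lemma} \label{lem:tight}
Along every trajectory of $\mu^*$, we have $\sum_{k\ge0}\delta(x_k,u_k)\le\thr\cs$.
\end{lemma}
\begin{proof}
We use \eqref{eq:slack} and \eqref{eq:equiv}. Suppose that $j\ge\thr$, so that $\phi(j)^+=0$. If $i<\tht$, then $i<j$ and $\phi(i)>\ct$, so retransmitting has zero slack. If $i\ge\tht$, then $v(i)=0$, so sensing and transmitting has zero slack. Suppose instead that $j<\thr$, so that $(j-\rho)^+=0$. Then the slack of sleeping is zero if $i=j$, and at most $v(0)=\cs$ otherwise.

Thus slack arises only in $\mathcal B=\{(i,j):i<j<\thr\}$, at most $\cs$ per slot. The policy cannot enter $\mathcal B$ from outside: sleeping preserves $i=j$, a success produces $i=j$, and a failure leaves the AoIR above $\thr$. Inside $\mathcal B$, the AoIR grows by one in each slot. Hence at most $\thr$ slots are spent in $\mathcal B$.
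\end{proof}

We can now prove \cite[Theorem~2]{gong}, with explicit thresholds.

\begin{theorem} \label{thm:main}
Let $p\in(0,1)$, $\Es,\Et\ge0$ and $\omega>0$. The two-threshold policy $\mu^*$ given by \eqref{eq:mu}, \eqref{eq:root} and \eqref{eq:thresholds} is optimal. More precisely, for every initial state $x_0\in\mathcal A$ and every policy $\pi$,
\begin{align}
\liminf_{K\to\infty}\frac{C_K^{\pi}}{K}\ \ge\ \rho+\frac1{1-p}\ =\ \lim_{K\to\infty}\frac{C_K^{\mu^*}}{K}.
\end{align}
\end{theorem}
\begin{proof}
Only finitely many states are reachable in $K$ slots, so all expectations below are finite. Summing \eqref{eq:slackdef} along the trajectory gives, for every policy,
\begin{align}
C_K^{\pi}=K\lambda+h(x_0)-\E[h(x_K)]+\E\left[\sum_{k=0}^{K-1}\delta(x_k,u_k)\right]. \label{eq:tele}
\end{align}
Since $f$ is increasing, $0\le V\le\cs$ and $\phi(j-1)\ge\rho-j+1\ge-j$, we also have
\begin{align}
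f(1)-\cs\le h(i,j)\le j/q. \label{eq:hbound}
\end{align}

For $\mu^*$, Lemma \ref{lem:tight} and the left inequality in \eqref{eq:hbound} show that $C_K^{\mu^*}-K\lambda$ is bounded above. Hence $\limsup_{K}C_K^{\mu^*}/K\le\lambda$.

Now take any $\pi$, fix an integer $L\ge1$, and let $K\ge L$. The AoIR grows by at most one per slot, so $j_K\le j_k+L\le g(x_k,u_k)+L$ for $K-L\le k<K$. Averaging over these $L$ slots gives $\E[j_K]\le C_K^{\pi}/L+L$. Using this, $\delta\ge0$ and the right inequality of \eqref{eq:hbound} in \eqref{eq:tele}, we get
\begin{align*}
\Big(1+\frac1{qL}\Big)C_K^{\pi}\ge K\lambda+h(x_0)-\frac Lq.
\end{align*}
Divide by $K$, let $K\to\infty$, and then let $L\to\infty$. This yields $\liminf_K C_K^{\pi}/K\ge\lambda$ for every policy, including $\mu^*$.
\end{proof}

\textbf{Remark 1.} If $i<\tht$ and $i<j<\thr$, all four actions have positive slack, so $h$ does not solve Bellman's equation at $(i,j)$. These are the states where the additional thresholds of \cite[Lemma~7]{gong} arise. We never have to find the best action there, because $\mu^*$ leaves these states for good after a bounded time.

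\section{Finding the Optimal Thresholds} \label{sec:find}
Both equations in \eqref{eq:root} are monotone and piecewise linear, because
\begin{align}
\Phi(y)=(1+qn)y-\frac{qn(n+1)}2\qquad\text{for } n\le y\le n+1,\quad n=0,1,\ldots \label{eq:piece}
\end{align}
Moreover, $\cs+\ct\ge\Phi(\rho)\ge q\sum_{n\ge0}(\rho-n)^+\ge q\rho^2/2$. So both roots lie in $[0,\sqrt{2(\cs+\ct)/q}\,]$, and they can be found exactly by examining finitely many linear pieces.

In \cite{gong}, the thresholds are found instead by a line search, based on the next two results \cite[Theorems~1 and~3]{gong}. Theorem \ref{thm:main} does not depend on them, but we include proofs for completeness.

\begin{theorem} \label{thm:closed}
For any integers $1\le\tht\le\thr$, let $D=\thr(1-p^{\tht})+\tht p^{\tht}$. From every initial state, the policy \eqref{eq:mu} has
\begin{align}
\bar\Delta=\frac{\tht}2+\frac{\thr(\thr-\tht)(1-p^{\tht})}{2D}+\frac1q,\qquad
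\bar E=\frac1D\left(\Es+\frac{1-p^{\tht}}{q}\Et\right). \label{eq:closed}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:closed}.
\end{proof}

\begin{corollary}
Let $\tht\le\thr$ be any optimal pair of thresholds, and put
\begin{align*}
A=\frac{\tht p^{\tht}}{1-p^{\tht}},\qquad B=\frac{\Et}{q}+\frac{\Es}{1-p^{\tht}},\qquad z=\sqrt{A^2+\tht A+2\omega B}-A.
\end{align*}
Then $\thr$ equals $\max\{\tht,\lfloor z\rfloor\}$ or $\max\{\tht,\lceil z\rceil\}$.
\end{corollary}
\begin{proof}
As in \cite{gong}, we fix $\tht$ and minimize over the integers $\thr\ge\tht$. By \eqref{eq:closed},
\begin{align*}
\bar\Delta+\omega\bar E=\frac1q-A+\frac12\left(\thr+A+\frac{(z+A)^2}{\thr+A}\right),
\end{align*}
which is strictly decreasing for $0\le\thr\le z$ and strictly increasing for $\thr\ge z$.
\end{proof}

\section{Numerical Results} \label{sec:numerical}
Table \ref{tab:examples} solves \eqref{eq:root} for the three parameter sets of \cite[Fig.~5]{gong}. In the second row, for example, \eqref{eq:piece} reduces the two equations to $5\sigma-12=15$ and $7.96\rho-46.4=15$. The thresholds in the first two rows are those reported in \cite{gong}. The third row shows the effect observed there when $\Et$ is raised: $\tht$ falls and $\thr$ rises. The last column is $\rho+1/q+1/2$, and it agrees with \eqref{eq:closed} in each row.

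\begin{table}[h]
\centering
\caption{Optimal thresholds and costs for $p=0.2$ and $\Es=1$.} \label{tab:examples}
\begin{tabular}{cc|cc|cc|c}
$\Et$&$\omega$&$\sigma$&$\rho$&$\tht$&$\thr$&$\bar\Delta+\omega\bar E$\\ \hline
1&2&1.556&2.462&1&3&4.212\\
1&15&5.400&7.714&3&8&9.464\\
2&15&7.939&9.736&2&10&11.486
\end{tabular}
\end{table}

\section{Conclusion} \label{sec:conclusion}
For i.i.d.\ channel errors and perfect feedback, the two-threshold theorem of Gong, Zhu, Chen and Ma follows from the identities \eqref{eq:slack} and a telescoping sum. Each slack splits into a term that depends only on the AoIR and a term that concerns the stored packet, and each of the two gives one threshold. The equation stating that a new packet is worth its sensing cost then fixes the thresholds and the minimum cost. Whether a similar potential exists for correlated channels or delayed feedback is left for future work.

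\appendices

\section{Proof of Lemma \ref{lem:slack}} \label{app:slack}
By \eqref{eq:diff} with $y=\rho-j$, we have $f(j+1)-f(j)=1/q+(\rho-j)^+$. Therefore
\begin{align}
j+f(j+1)-f(j)-\lambda=(j-\rho)^+. \label{eq:idle}
\end{align}
Next, $(j-\rho)^+ +\phi(j)=\phi(j)^+$, because $\phi(j)=\rho-j\le0$ when $j\ge\rho$, and $\phi(j)>0$ otherwise. Adding $qf(m+1)-qf(j+1)=\phi(j)-\phi(m)$ to \eqref{eq:idle} thus gives, for $m\ge0$,
\begin{align}
j+pf(j+1)+qf(m+1)-f(j)-\lambda=\phi(j)^+-\phi(m). \label{eq:send}
\end{align}
By \eqref{eq:dyn}, the slack is obtained by adding $s\cs+t\ct+V(x)-\E[V(x')\mid x,u]$ to \eqref{eq:idle} if the next AoIR is surely $j+1$, and to \eqref{eq:send} otherwise.

In the first three cases of \eqref{eq:slack}, the next state is surely $(i+1,j+1)$, $(1,j+1)$ and $(j+1,j+1)$, respectively. Together with $\cs=v(0)$, this gives the first three lines.

In the last two cases $m<j$, so $\E[V(x')\mid x,u]=pv(m+1)$. For $u=(0,1)$ and $i<j$, we have $m=i$, and \eqref{eq:v} gives
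\begin{align*}
\delta=\phi(j)^+-\phi(i)+\ct+v(i)-pv(i+1)=\phi(j)^+ +\big(\ct-\phi(i)\big)^+.
\end{align*}
For $u=(1,1)$, we have $m=0$, and \eqref{eq:v} gives $\cs-pv(1)=\phi(0)-\ct$. Hence
\begin{align*}
\delta=\phi(j)^+-\phi(0)+\ct+\cs+V(i,j)-pv(1)=\phi(j)^+ +V(i,j).
\end{align*}
All five lines are nonnegative, because $v$ is nonnegative and nonincreasing. \qed

\section{Proof of Theorem \ref{thm:closed}} \label{app:closed}
Write $T=\tht$ and $R=\thr$, and divide time into cycles that begin at the sensing slots. The first cycle begins within $R$ slots, since the policy senses whenever the AoIT is at least $R$. In a cycle, the packet is sent at age $n$ with probability $p^n$ for $0\le n<T$, and never at a greater age. If all $T$ attempts fail, the cycle has length $T$. Otherwise the sensor sleeps after the success until the state is $(R,R)$, and the cycle has length $R$. The action sequences of the cycles are therefore i.i.d., with mean length $D$.

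For i.i.d.\ cycles of bounded length and bounded rewards per slot, the renewal-reward theorem \cite[Sec.~3.6]{rosssp} says that the long-run average expected reward is the mean reward per cycle divided by the mean cycle length. Taking energy as the reward gives the formula for $\bar E$.

The derivation of \eqref{eq:idle} and \eqref{eq:send} did not use \eqref{eq:root}. So these identities remain valid with $R$ in place of $\rho$ in the definitions of $\lambda$, $\phi$ and $f$. With this choice, their right sides equal $0$ when the policy sleeps, and $-\Phi(R-m)$ when it sends a packet of age $m$. Also, $\E[j_{k+1}]\le p\,\E[j_k]+R$ and $f(1)\le f(j)\le j/q$, so $\E[f(j_k)]$ is bounded. Summing the identities over the slots and applying the renewal-reward theorem again, we obtain
\begin{align*}
\bar\Delta-\frac12=R+\frac1q-\frac1D\sum_{n=0}^{T-1}p^n\Phi(R-n).
\end{align*}
For integers $y\ge0$, we have $2\Phi(y)=y(y+1)-p(y-1)y$, so the sum telescopes. Using $D=R-p^T(R-T)$,
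\begin{align*}
2\sum_{n=0}^{T-1}p^n\Phi(R-n)&=R(R+1)-p^T(R-T)(R-T+1)\\
&=(2R-T+1)D-R(R-T)(1-p^T).
\end{align*}
Substitution gives the formula for $\bar\Delta$. \qed

\begin{thebibliography}{99}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{gong}
J.~Gong, J.~Zhu, X.~Chen, and X.~Ma, ``Sleep, sense or transmit: Energy-age tradeoff for status update with two-thresholds optimal policy,'' arXiv:2108.06007, 2021.

\bibitem{ceran}
E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy, ``Average age of information with hybrid ARQ under a resource constraint,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, no.~3, 2019.

\bibitem{gong18}
J.~Gong, X.~Chen, and X.~Ma, ``Energy-age tradeoff in status update communication systems with retransmission,'' arXiv:1808.01720, 2018.

\bibitem{sennott}
L.~I. Sennott, ``Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs,'' \emph{Oper. Res.}, vol.~37, no.~4, 1989.

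\bibitem{banerjee}
S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback,'' arXiv:2611.21547, 2026.

\bibitem{rossdp}
S.~M. Ross, \emph{Introduction to Stochastic Dynamic Programming}. Academic Press, 1983.

\bibitem{kadota}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.

\bibitem{tripathi}
V.~Tripathi and E.~Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.

\bibitem{arafa}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Using erasure feedback for online timely updating with an energy harvesting sensor,'' arXiv:1901.08577, 2019.

\bibitem{li}
A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624, 2026.

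\bibitem{rosssp}
S.~M. Ross, \emph{Stochastic Processes}, 2nd~ed. Wiley, 1996.

\end{thebibliography}

\end{document}
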